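\documentclass{article}
\usepackage{amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\qed}{\hfill{\tiny$\blacksquare$}\smallbreak}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{{\intercal}}
\newcommand{\clY}{\mathcal{Y}}
\newcommand{\clT}{\mathcal{T}}
\newcommand{\clE}{\mathcal{E}}
\newcommand{\clB}{\mathcal{B}}
\newcommand{\clM}{\mathcal{M}}
\newcommand{\clS}{\mathcal{S}}
\newcommand{\sort}{\operatorname{sort}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}

\title{Q-Learning with an Arbitrary Basis Beyond Optimal Stopping:\\
Scalar Convex Control and an Exact Convergence Criterion\\ for Exogenous POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
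\maketitle

\begin{abstract}
Optimal stopping is exceptional among control problems because Q-learning converges for it with an arbitrary linear basis. Cooper and Meyn recently carried this property over to partial observations and hidden costs. This paper determines how far it extends among partially observed problems that are \emph{exogenous}: decisions move a finite-valued mode, and do not affect the hidden process or the observations. Training uses independent simulated episodes. Moment conditions and linear independence of the basis are assumed, but discounting is not. There are three results:
\begin{itemize}
\item The property extends to convex control of a scalar level, including multiple stopping, storage, graded alarms and dynamic pricing. The algorithm learns marginal values, and sorts them where Q-learning takes a minimum.

\item For these problems, with bounded costs, the loss relative to the optimal history-dependent policy is at most $2\sqrt{m\E[T]}$ times the $L_2$ error, summed over an episode, of the best approximation in the function class. Here $T$ is the episode length and $m$ is the number of marginal values. The factor is optimal up to a constant, and a finite-sample version holds for a bounded basis.

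\item Consider piecewise affine decision maps with finitely many Jacobians, one of them the identity, and a basis common to all modes. Convergence holds for every model and every basis if and only if the Jacobians are simultaneously as close to nonexpansive as desired in some Euclidean norm. For deterministic mode transitions this is decided by counting fixed points of policies. The criterion classifies all optimal switching graphs in which staying is allowed, and it fails for two coupled on/off units even when the value function is submodular.
\end{itemize}
\end{abstract}

\section{Introduction}

The aim of this paper is to identify the control problems for which Q-learning can be trusted whatever features are supplied to it. The question is pressing under partial observations. There the features are built from a \emph{surrogate information state} (SIS), such as a CUSUM statistic, and have no reason to satisfy any structural assumption.

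For optimal stopping the answer is favorable. This was shown by Tsitsiklis and Van Roy \cite{TVR}, and by Cooper and Meyn \cite{CM} for partially observed Markov decision processes (POMDPs) with hidden costs and a separable basis. But a detector is rarely used for one irrevocable decision. An alarm may be withdrawn, a response may be graded, and there may be a budget of several inspections. These variants share with optimal stopping the feature that decisions do not influence the monitored process. Their dynamic programming equations take the form
\begin{equation}
Q^*_k=\E\bigl[c_k+B_{k+1}(Q^*_{k+1})\mid \clY_k\bigr],
\label{e:bellman}
\end{equation}
where $\clY_k$ is generated by the observations up to time $k$, and $Q^*_k$ and the hidden cost $c_k$ are vectors in $\R^m$. The \emph{decision map} $B_k\colon\R^m\to\R^m$ performs the minimization at time $k$. In optimal stopping the two coordinates are the cost of continuing and the cost of stopping, and $B_k(x;y)=(\min\{x,y\};0)$.

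Two questions are left open by \cite{TVR,CM}. For which decision maps does Q-learning converge with every basis? When it converges in a POMDP, how good is the resulting policy?

\head{Contributions} Throughout, the algorithm is trained on independent episodes of random length $T$, subject to the moment and rank conditions of Section~\ref{s:Q}.
\begin{itemize}
\item Theorem~\ref{t:Q} concerns decision maps that are nonexpansive in the Euclidean norm. Q-learning then converges without discounting, and the \emph{Bellman error} of the limit is at most twice the best approximation error $\varepsilon^*$.

\item Theorem~\ref{t:convex} shows that convex control of a scalar level falls in this class, once it is written in terms of marginal values and the estimates are sorted. With bounded costs and $\E[T^3]<\infty$, the limiting policy $\phi^{\theta^*}$ satisfies
\[
J(\phi^{\theta^*})-J^*\le 2\sqrt{m\E[T]}\;\varepsilon^*,
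\]
where $J^*$ is the optimal cost of the POMDP. No policy based on the SIS can improve this bound by more than a constant factor in the worst case. For a bounded basis, a number of episodes polynomial in $m$, $\E[T^2]$, a norm bound and the inverse accuracy suffices to approach the corresponding bound.

\item Theorem~\ref{t:criterion} is a converse. It applies to piecewise affine decision maps with finitely many Jacobians, including the identity, and to a basis common to all coordinates. In this setting an approximate common quadratic Lyapunov function is \emph{necessary} as well as sufficient. Without one there is a finite model whose exact solution lies in the function class and is an unstable equilibrium of the mean flow.

\item Propositions~\ref{t:switch} and~\ref{t:two} locate the boundary. In optimal switching with arbitrary costs, the only cycles that can be tolerated, apart from staying put, are closed pairs of modes. Submodularity, the lattice counterpart of convexity, does not restore convergence in two dimensions.
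\end{itemize}
The negative results concern the projected Bellman equation and its mean flow. They are not lower bounds for other learning methods.

\head{Literature} The contraction argument for optimal stopping is due to \cite{TVR}, which also treats two-player stopping games; switching between two modes is essentially such a game. Undiscounted problems with substochastic transitions are considered in \cite{BY}. For fully observed stopping, Van Roy \cite{VR} obtained performance bounds that are linear in the horizon, and Theorem~\ref{t:convex} is a result of that type. The closest work is \cite{CM}, from which we take the use of a SIS, hidden costs that are revealed in training, and regeneration. That paper proves convergence for a single stopping decision, under an additional conditional covariance condition when there is no discounting. It does not bound the cost of the limiting policy.

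Beyond stopping, the convergence results known to us restrict the basis or the data. They require averaging or quantizing features \cite{Gordon,Wang,Kara}, domination between feature covariances \cite{MMR}, or a joint spectral radius condition for the given basis \cite{LL}. Optimistic training gives bounded iterates \cite{Meyn}, but the projected Bellman equation may still have several solutions \cite{MM}. The conditions obtained here involve only the decisions, and are independent of the basis and of the hidden process.

Marginal values are a classical tool in sequential assignment \cite{DLR} and multiple stopping \cite{MH}. Nascimento and Powell \cite{NP} prove convergence of a slope-learning algorithm for scalar storage, using a lookup table over the exogenous state. Our finite-sample argument combines the online gradient bound of \cite{Zink} with a comparison in the spirit of \cite{SW}.

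Simultaneous contractibility in a Euclidean norm is studied in \cite{AS,BNT}, and a related spectral characterization appears in \cite{SS}. Our counterexample moves a subspace through many small projections, as in the quantum Zeno effect \cite{AV}. The algebra in Section~\ref{s:monoid} belongs to the representation theory of finite monoids and of block groups \cite{Pin,Steinberg}; we include a direct proof. To our knowledge the connection of these subjects with the convergence of Q-learning is new.

\head{Organization} Section~\ref{s:Q} introduces the algorithm and its basic theory. Section~\ref{s:convex} applies it to convex control, and Section~\ref{s:criterion} contains the criterion and its consequences. Section~\ref{s:conc} lists open problems. Three technical arguments are collected in the Appendix.

\section{Q-learning for exogenous POMDPs}
\label{s:Q}

An \emph{episode} consists of an uncontrolled hidden process $\{\Phi_k\}$, observations $\{Y_k\}$ with $Y_k$ a function of $\Phi_k$, and a finite stopping time $T\ge1$ of the filtration $\clY_k=\sigma(Y_0,\dots,Y_k)$. The reader may think of $\{\Phi_k\}$ as a Markov chain, though this is never used. Discounting is the special case in which $T$ is geometric and independent of everything else.

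The cost vector $c_k\in\R^m$ is a function of $(\Phi_k,\Phi_{k+1})$ and is available only in training. The map $B_k$ is determined measurably by $Y_0,\dots,Y_k$. \emph{All processes, including $B_k$, are set to zero for $k\ge T$.} We write $|\cdot|$ for the Euclidean norm and the associated operator norm. For $\R^m$-valued processes,
\[
\langle F,G\rangle=\E\Big[\sum_{k<T}F_k^\tp G_k\Big],\qquad \|F\|^2=\langle F,F\rangle .
\]
The Bellman operator acts on adapted processes by
\[
(\clT Q)_k=\E[c_k+B_{k+1}(Q_{k+1})\mid\clY_k],
\]
so that \eqref{e:bellman} reads $Q^*=\clT Q^*$.

The algorithm has three ingredients.

\head{1. Function class} We take $Q^\theta_k=\Psi_k\theta$ for $\theta\in\R^d$. The $m\times d$ matrix $\Psi_k$ is a function of a SIS, meaning any statistic adapted to the observations. The basis is called \emph{common} if $Q^\theta_k=\Theta\psi_k$ for an adapted feature vector $\psi_k$, with $\theta$ listing the entries of the matrix $\Theta$. A common basis is separable in the sense of \cite{CM}.

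\head{2. Update} Given the parameter $\theta$, one episode produces the vector
\[
f(\theta)=\sum_{k<T}\Psi_k^\tp\bigl[c_k+B_{k+1}(Q^\theta_{k+1})-Q^\theta_k\bigr].
\]
With $f_1,f_2,\dots$ obtained from independent episodes, Q-learning is the recursion
\begin{equation}
\theta_{n+1}=\theta_n+\alpha_{n+1}f_{n+1}(\theta_n).
\label{e:Q}
\end{equation}
No exploration is needed, since one episode provides data for every decision. This differs from \cite{CM}, where a random input selects the coordinate to be updated and the parameter changes at each time step.

\head{3. Mean flow} Let $\bar f(\theta)=\E[f(\theta)]$. The \emph{mean flow} is $\frac{d}{dt}\vartheta=\bar f(\vartheta)$, and $\bar f(\theta)=0$ is the \emph{projected Bellman equation}. Denoting the Bellman error by $\clE^\theta=Q^\theta-\clT Q^\theta$, we have
\begin{equation}
v^\tp\bar f(\theta)=-\langle Q^v,\clE^\theta\rangle,\qquad v,\theta\in\R^d.
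\label{e:galerkin}
\end{equation}
The mean flow is \emph{exponentially asymptotically stable} (EAS) if it has an equilibrium $\theta^*$ and constants $K,\mu>0$ such that $|\vartheta_t-\theta^*|\le Ke^{-\mu t}|\vartheta_0-\theta^*|$ for every initial condition.

\smallskip
The following assumptions are used.

\head{(A1)} The step-sizes are deterministic and non-negative, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.

\head{(A2)} The random variable $\sum_{k<T}\bigl(1+|c_k|^2+|B_k(0)|^2+|\Psi_k|^2\bigr)$ has a finite second moment.

\head{(A3)} The matrix $R=\E[\sum_{k<T}\Psi_k^\tp\Psi_k]$ is positive definite.

\smallskip
When $Q^*$ is a solution of \eqref{e:bellman} with $\|Q^*\|<\infty$, denote
\[
\varepsilon^*=\min_\theta\|Q^\theta-Q^*\|,\qquad \varepsilon^*_r=\min_{|\theta|\le r}\|Q^\theta-Q^*\|.
\]
These errors include the information lost in passing from the full history to the SIS.

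\begin{theorem}[Nonexpansive decision maps]
\label{t:Q}
Suppose that \textup{(A2)} holds, and that $|B_k(x)-B_k(x')|\le|x-x'|$ for all $k,x,x'$. In \textup{(b)} and \textup{(c)}, let $Q^*$ be a solution of \eqref{e:bellman} with $\|Q^*\|<\infty$.
\begin{itemize}
\item[\textup{(a)}] Under \textup{(A1)} and \textup{(A3)}, the mean flow is EAS, and $\theta_n$ converges a.s.\ to its equilibrium $\theta^*$ from each initial condition.
\item[\textup{(b)}] Any solution $\theta^*$ of the projected Bellman equation satisfies $\|\clE^{\theta^*}\|\le2\varepsilon^*$.
\item[\textup{(c)}] Suppose that $|\Psi_k|\le1$ and $|c_k+B_{k+1}(0)|\le r$. Run \eqref{e:Q} for $N$ episodes from $\theta_0=0$, with constant step-size $\alpha=(9N\E[T^2])^{-1/2}$, projecting onto the ball $\{|\theta|\le r\}$ after each update. If $\hat\theta$ is drawn uniformly from $\theta_0,\dots,\theta_{N-1}$, then
\[
\E\bigl[\|\clE^{\hat\theta}\|\bigr]\le2\varepsilon^*_r+\sqrt6\,r\,\bigl(\E[T^2]/N\bigr)^{1/4}.
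\]
\end{itemize}
\end{theorem}

The proof rests on two lemmas. The first shows that termination alone can take the place of discounting. It allows a Lipschitz constant slightly larger than one, which will be needed in Section~\ref{s:criterion}.

\begin{lemma}
\label{t:mono}
Under \textup{(A2)} and \textup{(A3)},
\[
\varrho:=\max_{|v|=1}\ \frac{\E\bigl[\sum_{k<T}|\Psi_kv|\,|\Psi_{k+1}v|\bigr]}{\|Q^v\|^2}<1 .
\]
If each $B_k$ is Lipschitz with constant $\ell$, then
\begin{equation}
(\theta-\theta')^\tp\bigl(\bar f(\theta)-\bar f(\theta')\bigr)\le-(1-\ell\varrho)\,\|Q^{\theta-\theta'}\|^2 .
\label{e:mono}
\end{equation}
If in addition $\ell\varrho<1$ and \textup{(A1)} holds, then the conclusions of Theorem~\ref{t:Q}\,\textup{(a)} hold.
\end{lemma}

\head{Proof} Let $w_k=|\Psi_kv|$ for $0\le k<T$, and $w_{-1}=w_T=0$. Then
\[
\sum_{k<T}w_k^2-\sum_{k<T}w_kw_{k+1}=\tfrac12\sum_{k=0}^T(w_k-w_{k-1})^2 .
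\]
The right side vanishes only if every $w_k$ is zero, so by (A3) its mean is positive when $v\ne0$. The ratio defining $\varrho$ is therefore less than one at each point of the unit sphere. It is continuous in $v$ by dominated convergence, so $\varrho<1$.

With $v=\theta-\theta'$, the left side of \eqref{e:mono} is
\[
\E\Big[\sum_{k<T}(\Psi_kv)^\tp\bigl(B_{k+1}(Q^\theta_{k+1})-B_{k+1}(Q^{\theta'}_{k+1})\bigr)\Big]-\|Q^v\|^2 .
\]
This is at most $(\ell\varrho-1)\|Q^v\|^2$. The last assertion is standard stochastic approximation, and is proved in Section~\ref{s:SA}.
\qed

\begin{lemma}
\label{t:energy}
Under the assumptions of Theorem~\ref{t:Q}, for all $\theta$ and $\theta^\circ$,
\[
(\theta^\circ-\theta)^\tp\bar f(\theta)\ \ge\ \tfrac12\|\clE^\theta\|^2-\|Q^{\theta^\circ}-Q^*\|\,\|\clE^\theta\| .
\]
\end{lemma}

\head{Proof} Let $e=Q^\theta-Q^*$ and $e'=\clT Q^\theta-\clT Q^*$, so that $\clE^\theta=e-e'$. Jensen's inequality and nonexpansiveness give $\|e'\|^2\le\E[\sum_{k<T}|e_{k+1}|^2]\le\|e\|^2$. Hence
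\[
\langle e,\clE^\theta\rangle=\tfrac12\|\clE^\theta\|^2+\tfrac12\bigl(\|e\|^2-\|e'\|^2\bigr)\ge\tfrac12\|\clE^\theta\|^2 .
\]
By \eqref{e:galerkin}, $(\theta^\circ-\theta)^\tp\bar f(\theta)=\langle e,\clE^\theta\rangle-\langle Q^{\theta^\circ}-Q^*,\clE^\theta\rangle$. Apply the Cauchy--Schwarz inequality to the last term.
\qed

\head{Proof of Theorem~\ref{t:Q}} Part (a) is Lemma~\ref{t:mono} with $\ell=1$. Part (b) is Lemma~\ref{t:energy} with $\theta=\theta^*$ and $\theta^\circ$ attaining $\varepsilon^*$.

For (c), let $\theta^\circ$ attain $\varepsilon^*_r$. On the ball we have $|f(\theta)|\le3rT$. Projection does not increase the distance to $\theta^\circ$, so
\[
\E|\theta_{n+1}-\theta^\circ|^2\le\E|\theta_n-\theta^\circ|^2-2\alpha\,\E\bigl[(\theta^\circ-\theta_n)^\tp\bar f(\theta_n)\bigr]+9\alpha^2r^2\E[T^2].
\]
Summing over $n<N$ gives
\[
\E\bigl[(\theta^\circ-\hat\theta)^\tp\bar f(\hat\theta)\bigr]\le\frac{r^2}{\alpha N}=3r^2\sqrt{\E[T^2]/N}=:\delta .
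\]
By Lemma~\ref{t:energy} and Jensen's inequality, $s=\E[\|\clE^{\hat\theta}\|]$ satisfies $\frac12s^2-\varepsilon^*_rs\le\delta$. Thus $s\le2\varepsilon^*_r+\sqrt{2\delta}$.
\qed

\section{Convex control of a scalar level}
\label{s:convex}

The mode is now a level $Z_k\in\{0,\dots,L\}$, with $Z_0$ given. A policy $\phi$ may use all past observations and levels, along with independent randomization. Its expected total cost over an episode is $J(\phi)$, and $J^*$ is the infimum over policies.

The \emph{slopes} of a function $v$ on an integer interval form the vector $\nabla v$ with entries $v(z)-v(z-1)$. The function is \emph{convex} if these entries are nondecreasing. We write $\sort(x)$ for the nondecreasing rearrangement of a vector $x$. By the rearrangement inequality,
\begin{equation}
|\sort(x)-\sort(x')|\le|x-x'| .
\label{e:sort}
\end{equation}

\subsection{Two models}

\head{Storage model} Fix integers $u_-,u_+\ge0$. At time $k<T$ the policy selects a move $U_k\in\{-u_-,\dots,u_+\}$ for which $Z_{k+1}=Z_k+U_k$ lies in $\{0,\dots,L\}$. It pays
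\[
g_k(U_k)+h_k(Z_{k+1}).
\]
The functions $g_k$ and $h_k$ are convex. Both depend on $(\Phi_k,\Phi_{k+1})$, so both may be hidden. A convex terminal cost can be included in $h_{T-1}$.

Let $m=L+u_-+u_+$ and $\check g_k(w)=g_k(-w)$. For $x\in\R^L$ and $y\in\R^{u_-+u_+}$ define
\begin{equation}
c_k=(\nabla h_k;\nabla\check g_k),\qquad
B_k(x;y)=\bigl(\text{entries }u_++1,\dots,u_++L\text{ of }\sort(x;y)\ ;\ 0\bigr).
\label{e:merge}
\end{equation}
This model contains the following problems.
\begin{itemize}
\item[$\circ$] \emph{Optimal stopping} is the case $L=u_-=1$, $u_+=0$, $Z_0=1$, in which \eqref{e:merge} is $(\min\{x,y\};0)$. Taking $Z_0=L>1$ gives multiple stopping with $L$ exercise rights.
\item[$\circ$] \emph{Storage} of a commodity at hidden prices, with limits on the rates of charge and discharge.
\item[$\circ$] \emph{Graded change detection.} Let $\tau_a$ be a change time. Take $L=u_+=1$, $u_-=0$, $Z_0=0$, $g_k=0$ and
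\[
h_k(z)=\kappa z\,\mathbf 1\{k<\tau_a\}+(1-z)\mathbf 1\{k\ge\tau_a\}.
\]
The total cost is then the delay plus $\kappa$ times the eagerness accrued during the episode, as in \cite{CM}. The general model allows several alert levels, withdrawal of an alert, and changes that come and go.
\end{itemize}

\head{Ordered model} This variant has random transitions. At time $k$ the observations determine, for each level $z$, a nonempty finite menu of pairs $(g,p)$, where $g$ is a cost and $p$ is a distribution on levels. The policy selects a pair and pays $g$. The next level is drawn from $p$ using independent randomness, and a hidden convex cost $h_k(Z_{k+1})$ is paid. Denote
\[
H_kv(z)=\min_{(g,p)}\Big\{g+\sum_jp(j)v(j)\Big\}.
\]

\head{(O)} For every convex $v$, the function $H_kv$ is convex. Moreover, minimizers $p_0,\dots,p_L$ can be chosen so that $p_z$ is stochastically nondecreasing in $z$, and the mean of $p_z$ exceeds that of $p_{z-1}$ by at most one.

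\smallskip
For this model take $m=L$, $c_k=\nabla h_k$, and $B_k(x)=\nabla H_kv$, where $v$ is any function with $\nabla v=\sort(x)$.

Dynamic pricing and service-rate control are examples. At level $z\ge1$ one selects $\lambda$ from a finite subset of $[0,1]$ containing $0$, pays $g(\lambda)$, and the level falls by one with probability $\lambda$. At level $0$ only $\lambda=0$ is available. To verify (O), note that
\[
G(t)=\min_\lambda\{g(\lambda)-g(0)-\lambda t\}
\]
is nonpositive, nonincreasing and 1-Lipschitz. If $x=\nabla v$ is sorted, the slopes of $H_kv$ are $x_1+G(x_1)\le x_1$ and, for $z\ge2$,
\[
x_z+G(x_z)-G(x_{z-1})\in[x_{z-1},x_z].
\]
They are therefore nondecreasing. The largest optimal $\lambda$ is nondecreasing in $z$, which gives the condition on the means. Stochastic monotonicity holds because the level falls by at most one. Reflecting the levels gives admission control.

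\subsection{Convergence and performance}

The parameter $\theta$ defines a policy $\phi^\theta$ as follows. Sort each block of $Q^\theta_k$, and regard the results as the slopes of convex functions $\hat C_k$ and, in the storage model, $w\mapsto\hat g_k(-w)$. Normalize these so that $\hat C_k(0)=\hat g_k(0)=0$. The policy minimizes $\hat g_k(u)+\hat C_k(Z_k+u)$ in the storage model, and $g+\sum_jp(j)\hat C_k(j)$ in the ordered model. It uses only the SIS, the current level and, in the ordered model, the current menu.

\begin{theorem}[Convex control with an arbitrary basis]
\label{t:convex}
Consider the storage model, or the ordered model subject to \textup{(O)}. Suppose that the costs are uniformly bounded, $\E[T^3]<\infty$, and \textup{(A2)} holds. Then the decision maps are nonexpansive, and the slopes of the optimal value functions define a solution $Q^*$ of \eqref{e:bellman} with $\|Q^*\|<\infty$. Moreover:
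\begin{itemize}
\item[\textup{(a)}] Under \textup{(A1)} and \textup{(A3)}, $\theta_n\to\theta^*$ a.s., and
\[
J(\phi^{\theta^*})-J^*\le2\sqrt{m\E[T]}\;\varepsilon^* .
\]
\item[\textup{(b)}] Under the assumptions of Theorem~\ref{t:Q}\,\textup{(c)},
\[
\E[J(\phi^{\hat\theta})]-J^*\le\sqrt{m\E[T]}\,\Bigl(2\varepsilon^*_r+\sqrt6\,r\,\bigl(\E[T^2]/N\bigr)^{1/4}\Bigr).
\]
\item[\textup{(c)}] For each $L\ge1$ and each deterministic $T$ there is a storage model, with a SIS and a basis, in which $\varepsilon^*>0$ and every policy based on the SIS and the level satisfies
\[
J(\phi)-J^*\ge\tfrac1{2\sqrt3}\sqrt{mT}\;\varepsilon^* .
\]
\end{itemize}
\end{theorem}

The basis may couple the levels in any way, so $d$ need not grow with $L$. If the root mean square error per coordinate and per time step is $\epsilon$, then the bound in (a) is $2m\E[T]\epsilon$. Errors thus accumulate only linearly in the horizon and in $m$.

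The first lemma explains why sorting is the right substitute for the minimum.

\begin{lemma}
\label{t:nonexp}
In both models $B_k$ is nonexpansive. In the storage model, let $C$ and $g$ be convex, and let $V(z)=\min_u\{g(u)+C(z+u)\}$, with the minimum over feasible moves. Then $\nabla V$ is the first block of $B_k(\nabla C;\nabla\check g)$.
\end{lemma}

\head{Proof} The map \eqref{e:merge} sorts and then discards coordinates, so it is nonexpansive by \eqref{e:sort}.

Extend $V(z)=\min_w\{\check g(w)+C(z-w)\}$ to the range $-u_+\le z\le L+u_-$. The difference $V(i-u_+)-V(-u_+)$ is the least sum of $i$ slopes formed from an initial segment of $\nabla C$ and an initial segment of $\nabla\check g$. Both lists are sorted, so this is the sum of the $i$ smallest slopes in their union. The formula for $\nabla V$ follows.

In the ordered model, by \eqref{e:sort} it is enough to consider $B_k$ on the convex cone of sorted vectors. There it is continuous and piecewise affine. Outside a finite union of hyperplanes the minimizing distributions $p_z$ are unique, and the Jacobian has entries
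\[
M(z,j)=p_z\{j,\dots,L\}-p_{z-1}\{j,\dots,L\},\qquad 1\le z,j\le L .
\]
These are non-negative by (O). Each column sum telescopes and is at most one. Each row sum is a difference of means, which is at most one by (O). Hence $|M|\le1$ by the Schur test. Integrating along generic segments and using continuity completes the proof.
\qed

The second lemma converts Bellman error into cost.

\begin{lemma}
\label{t:loss}
Under the assumptions of Theorem~\ref{t:convex}, for every $\theta$,
\[
J(\phi^\theta)-J^*\le\sqrt{m\E[T]}\,\|\clE^\theta\| .
\]
\end{lemma}

\head{Proof} Consider the storage model. For $k<T$ let $\hat V_k(z)=\min_u\{\hat g_k(u)+\hat C_k(z+u)\}$, and let $\hat V_T=0$. Define
\[
\delta_k(z)=\E[h_k(z)+\hat V_{k+1}(z)\mid\clY_k]-\hat C_k(z),\qquad
\delta'_k(u)=\E[g_k(u)\mid\clY_k]-\hat g_k(u).
\]
For any policy, add the telescoping sum of $\hat V_{k+1}(Z_{k+1})-\hat V_k(Z_k)$ to the total cost. The decisions do not affect the hidden process, so conditioning at time $k$ gives
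\begin{equation}
J(\phi)=\E[\hat V_0(Z_0)]+\E\Big[\sum_{k<T}\bigl(A_k+\delta_k(Z_{k+1})+\delta'_k(U_k)\bigr)\Big],
\label{e:tele}
\end{equation}
where $A_k=\hat g_k(U_k)+\hat C_k(Z_{k+1})-\hat V_k(Z_k)$. This term is non-negative for every policy, and is zero for $\phi^\theta$. Subtracting \eqref{e:tele} for two policies and writing $\osc=\max-\min$, we obtain
\[
J(\phi^\theta)-J^*\le\E\Big[\sum_{k<T}(\osc\delta_k+\osc\delta'_k)\Big].
\]

Write $Q^\theta_k=(x;y)$ and $(\clT Q^\theta)_k=(x';y')$. Sorting within blocks does not change \eqref{e:merge}. Lemma~\ref{t:nonexp} therefore shows that $\delta_k$ has slopes $x'-\sort(x)$, and that $w\mapsto\delta_k'(-w)$ has slopes $y'-\sort(y)$. The vectors $x'$ and $y'$ are conditional expectations of sorted vectors, so they are sorted. By \eqref{e:sort}, the combined slope vector has Euclidean norm at most $|\clE^\theta_k|$. Oscillation is bounded by the $\ell_1$ norm of the slopes, which gives
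\[
\osc\delta_k+\osc\delta'_k\le\sqrt m\,|\clE^\theta_k| .
\]
The Cauchy--Schwarz inequality yields the claim.

In the ordered model the argument is the same, with $\hat V_k=H_k\hat C_k$, with $\delta'_k=0$, and with $A_k=g+\sum_jp(j)\hat C_k(j)-\hat V_k(Z_k)$ for the selected pair $(g,p)$. Here $x'$ is sorted because of (O).
\qed

\head{Proof of Theorem~\ref{t:convex}} The solution $Q^*$ is constructed in Section~\ref{s:DP}. Parts (a) and (b) follow from Theorem~\ref{t:Q} and Lemmas~\ref{t:nonexp} and~\ref{t:loss}.

For (c), take $u_-=u_+=L$, so that $m=3L$. Let $g_k=0$ and $h_k(z)=\xi_kz$, where the $\xi_k$ are independent uniform signs and $\xi_k$ is observed at time $k$. Use a constant SIS and $\Psi_k=I$. Moves are free and unrestricted, so the first $L$ entries of $Q^*_k$ equal $\xi_k$ and the others are zero. Hence $\varepsilon^*=\sqrt{LT}$ and $J^*=-LT/2$. A policy that does not see the signs has cost zero.
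\qed

\section{An exact criterion}
\label{s:criterion}

We now ask whether some mechanism other than Euclidean nonexpansiveness could produce convergence for every basis. Nonexpansiveness in the maximum norm is no substitute: it holds for every minimization in a Bellman equation, but it is not preserved by projection.

\subsection{Statement}

A \emph{decision structure} is a family $\clB$ of continuous maps $\R^m\to\R^m$, each affine on the cells of a finite polyhedral partition. Let $\clM$ be the set of their linear parts on cells with nonempty interior. We assume that \emph{$\clM$ is finite and contains the identity}. The latter means that it is sometimes optimal to do nothing.

An \emph{instance} of $\clB$ is a model as in Section~\ref{s:Q} that has a common basis, satisfies (A2) and (A3), and in which, for $k<T$,
\[
B_k(v)=B(v+a)+b .
\]
Here $B\in\clB$ and $a,b\in\R^m$ are determined by the observations up to time $k$. The vectors $a$ and $b$ represent observed costs charged after and before the decision. Let $\clS$ denote the set of all products of matrices in $\clM$.

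\begin{theorem}[Criterion for convergence with every basis]
\label{t:criterion}
For a decision structure $\clB$ the following are equivalent.
\begin{itemize}
\item[\textup{(i)}] In every instance the mean flow is EAS, and under \textup{(A1)} the recursion \eqref{e:Q} converges a.s.\ to its equilibrium.
\item[\textup{(ii)}] In every instance for which some $Q^\theta$ solves \eqref{e:bellman} exactly, the projected Bellman equation has only one solution.
\item[\textup{(iii)}] For each $\lambda>1$ there is a positive definite matrix $P$ such that $M^\tp PM\preceq\lambda^2P$ for all $M\in\clM$.
\end{itemize}
If $\clS$ is finite, these are also equivalent to the following.
\begin{itemize}
\item[\textup{(iv)}] Whenever two idempotents $E,F\in\clS$ have the same range or the same kernel, $\tr(EG)=\tr(FG)$ for every $G\in\clS$.
\end{itemize}
If \textup{(iii)} fails, there is an instance with a finite, fully observed chain and geometric $T$ in which $Q^*=0$ solves \eqref{e:bellman}, and $\theta=0$ is an unstable equilibrium of the mean flow.
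\end{theorem}

When mode transitions are deterministic, each matrix in $\clS$ has the form $(M_\pi v)(i)=v(\pi(i))$ for a map $\pi$ of the modes. Then $\clS$ is finite, and $\tr M_\pi$ is the number of fixed points of $\pi$. Condition (iv) is in this case purely combinatorial.

Its proof, in Section~\ref{s:monoid}, also describes the convergent structures with finite $\clS$. In suitable coordinates the matrices of $\clS$ are block triangular. Each diagonal block acts on a collection of orthogonal subspaces, and either discards a subspace or carries it isometrically onto one of them, never sending two to the same place. Stopping and sorting are the simplest examples: an error may be moved or dropped, but never duplicated.

\head{Proof that \textup{(iii)} implies \textup{(i)}, and \textup{(i)} implies \textup{(ii)}} With a common basis, \eqref{e:Q} reads
\[
\Theta_{n+1}=\Theta_n+\alpha_{n+1}\sum_{k<T}\bigl[c_k+B_{k+1}(\Theta_n\psi_{k+1})-\Theta_n\psi_k\bigr]\psi_k^\tp .
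\]
For any invertible $W$, the matrices $W\Theta_n$ satisfy the same recursion with the same basis, with costs $Wc_k$ and maps $v\mapsto WB_k(W^{-1}v)$. The constant $\varrho$ in Lemma~\ref{t:mono} depends only on the basis and $T$. Choose $\lambda>1$ with $\lambda\varrho<1$, and take $W=P^{1/2}$ with $P$ from (iii). The transformed maps are continuous and piecewise affine, with linear parts of norm at most $\lambda$, so they are $\lambda$-Lipschitz. Lemma~\ref{t:mono} now gives (i). An EAS flow has just one equilibrium, which gives (ii).
\qed

\subsection{Necessity}

The failure of (iii) has a dual certificate.

\begin{lemma}
\label{t:dual}
Suppose that \textup{(iii)} fails for some $\lambda>1$. Then there are matrices $M_1,\dots,M_D\in\clM$ and vectors $x_1,\dots,x_D\in\R^m$, not all zero, with the following property. If $X$ and $X'$ are the $D\times m$ matrices with rows $x_i^\tp$ and $(M_ix_i)^\tp$, then
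\[
KX'=\lambda X
\]
for some $D\times D$ matrix $K$ with $|K|\le1$.
\end{lemma}

\head{Proof} Consider the convex cone of tuples $(\lambda^2P-M^\tp PM)_{M\in\clM}$ with $P\succeq0$. It contains no tuple of positive definite matrices, since such a tuple would force $P\succ0$ and verify (iii) for this $\lambda$. Separation gives matrices $\Sigma_M\succeq0$, not all zero, such that
\[
\sum_M\tr\bigl[\Sigma_M(\lambda^2P-M^\tp PM)\bigr]\le0\quad\text{for all }P\succeq0 .
\]
Equivalently, $\sum_MM\Sigma_MM^\tp\succeq\lambda^2\sum_M\Sigma_M$. Write each $\Sigma_M$ as a sum of matrices $x_ix_i^\tp$, and set $M_i=M$ for these terms. The inequality becomes $|X'v|\ge\lambda|Xv|$ for all $v\in\R^m$. Define $K(X'v)=\lambda Xv$ on the range of $X'$, and $K=0$ on its orthogonal complement.
\qed

Thus one decision can amplify an error by the factor $\lambda$, provided the contraction $K$ is then applied to restore its shape. The next construction implements $K$, with negligible loss, using only the projections that Q-learning performs while no decision is being made.

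\head{Proof that \textup{(ii)} implies \textup{(iii)}, and of the final assertion} Suppose that (iii) fails, and adopt the notation of Lemma~\ref{t:dual}.

\head{1. Slowly turning subspaces.} The three $3D\times D$ matrices
\[
E_1=\begin{bmatrix}I\\0\\0\end{bmatrix},\qquad
E_2=\begin{bmatrix}0\\I\\0\end{bmatrix},\qquad
E_3=\begin{bmatrix}K\\0\\(I-K^\tp K)^{1/2}\end{bmatrix}
\]
have orthonormal columns, with $E_1^\tp E_2=E_2^\tp E_3=0$ and $E_1^\tp E_3=K$. For an integer $n$, let $\varphi=\pi/(2n)$, and for $0\le j\le n$ put
\[
A_j=\cos(j\varphi)E_1+\sin(j\varphi)E_2,\qquad
A_{n+j}=\cos(j\varphi)E_2+\sin(j\varphi)E_3 .
\]
The two definitions of $A_n$ agree, and
\begin{equation}
A_j^\tp A_j=I,\qquad A_j^\tp A_{j-1}=(\cos\varphi)I\quad(1\le j\le2n),\qquad A_0^\tp A_{2n}=K .
\label{e:turn}
\end{equation}
Define $\sigma>0$ by $\sigma^{2n+1}=\lambda\cos^{2n}\varphi$. Since $\cos^{2n}\varphi\to1$, we may fix $n\ge2$ so that $\sigma>1$.

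\head{2. The model.} The observed state is a pair $(j,\omega)$, initially uniform on $\{0,\dots,2n\}\times\{1,\dots,3D\}$. At each step $\omega$ is unchanged and the phase $j$ decreases by one modulo $2n+1$. The episode continues with probability $\beta<1$ at each step, independently. Every state then has the same expected number $w$ of visits. The hidden costs are zero.

For each $M\in\clM$, choose $B\in\clB$ and a point $a$ interior to a cell on which $B$ has linear part $M$. The map $v\mapsto B(v+a)-B(a)$ equals $Mv$ near the origin. At the state $(0,\omega)$ with $\omega\le D$, use this map with $M=M_\omega$. At every other state use it with $M=I$. Then $Q^*=0$ solves \eqref{e:bellman}.

\head{3. The basis.} The parameter consists of $D\times m$ matrices $\Theta_0,\dots,\Theta_{2n}$. The estimate at $(j,\omega)$ is row $\omega$ of $A_j\Theta_j$. This is a common basis, and it satisfies (A2) and (A3).

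\head{4. The mean flow.} Let $\mathcal L$ be the linear map on $D\times m$ matrices that applies $M_i$ to row $i$, so that $\mathcal LX=X'$. In a neighborhood of the origin, \eqref{e:turn} shows that the mean flow is
\[
\begin{aligned}
\dot\Theta_0&=w\,(\beta K\Theta_{2n}-\Theta_0),\\
\dot\Theta_1&=w\,(\beta\cos\varphi\,\mathcal L\Theta_0-\Theta_1),\\
\dot\Theta_j&=w\,(\beta\cos\varphi\,\Theta_{j-1}-\Theta_j),\qquad2\le j\le2n .
\end{aligned}
\]
Take $\Theta_0=X$ and $\Theta_j=(\sigma^{-1}\cos\varphi)^jX'$ for $j\ge1$. Using $KX'=\lambda X$ and the definition of $\sigma$, this is an eigenvector with eigenvalue $w(\beta\sigma-1)$.

For $\beta=1/\sigma$, all small multiples of this vector solve the projected Bellman equation, so (ii) fails. For $1/\sigma<\beta<1$ the origin is unstable.
\qed

\subsection{Optimal switching, and two dimensions}

Condition (iv) gives a simple test for failure. Let $[i\to j]$ denote the map that sends mode $i$ to $j$ and fixes all other modes. We identify a map $\pi$ with its matrix $M_\pi$.

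\begin{lemma}
\label{t:test}
Suppose that $\clS$ consists of maps of the modes. Let $i,j,j'$ be distinct, and suppose that $\clS$ contains $[i\to j]$, $[i\to j']$, and a map $s$ with $s(j)=i$ and $s(j')\ne i$. Then \textup{(iv)} fails.
\end{lemma}

\head{Proof} The matrices $E$ and $F$ of the first two maps are idempotent, and both have kernel spanned by the $i$th coordinate vector. The traces of $EM_s$ and $FM_s$ count the fixed points of $s\circ[i\to j]$ and $s\circ[i\to j']$. These maps agree away from $i$, and only the first fixes $i$.
\qed

An \emph{optimal switching} problem is specified by a directed graph on the modes. Let $\mathcal A(i)$ consist of $i$ and its out-neighbors. The decision structure comprises all maps
\[
B(v)(i)=\min_{j\in\mathcal A(i)}\{g(i,j)+v(j)\},
\]
with arbitrary real switching costs $g$. In this case $Q^*_k(j)$ is the optimal cost-to-go after selecting mode $j$.

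\begin{proposition}[Classification of switching graphs]
\label{t:switch}
The conditions of Theorem~\ref{t:criterion} hold if and only if every strongly connected component of the graph is either a single mode, or a pair of modes with no edge leaving the pair.
\end{proposition}

\head{Proof} The set $\clM$ consists of all maps with $\pi(i)\in\mathcal A(i)$ for each $i$. To see that each one occurs, take $g(i,\pi(i))=0$, all other costs equal to one, and $v$ near zero.

Suppose that the components are as described. Ordering them makes all matrices of $\clM$ block triangular. The block of a single mode is $0$ or $1$. The block of a closed pair fixes the vector $(1,1)$, and multiplies the difference of the two coordinates by $0$ or $\pm1$. So $\clM$ is simultaneously triangular with diagonal entries in $\{0,\pm1\}$. Rescaling the coordinates makes the off-diagonal entries as small as desired, which gives (iii).

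For the converse, suppose first that some mode $i$ in a component of size at least two has two out-neighbors other than itself. Take a shortest cycle of length at least two through $i$, let $j$ be the successor of $i$ on it, and let $j'\notin\{i,j\}$ be another out-neighbor. By minimality $j'$ is not on the cycle. Composing the single moves along the cycle from $j$ to $i$ gives $s\in\clS$ with $s(j)=i$ and $s(j')=j'$. Lemma~\ref{t:test} applies.

Otherwise every component of size at least two is a directed cycle with no exit. Suppose that one has length at least three, and number its modes cyclically. The rotation $\rho$ of this cycle is in $\clM$, so $\rho^{-1}\in\clS$. The map $\pi$ that advances every mode of the cycle except $i$ is also in $\clM$, and $\rho^{-1}\circ\pi=[i\to i-1]$. Apply Lemma~\ref{t:test} with $j=i+1$, $j'=i-1$ and $s=\rho^{-1}$.
\qed

In particular, an alarm that can be switched on and off is safe for all costs and all common bases. Adding an irreversible shutdown destroys this property. Theorem~\ref{t:convex} shows that convex costs, together with sorting, restore it for any number of ordered levels.

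The last result shows that there is no such remedy in two dimensions. Take modes $z=(z_1,z_2)\in\{0,1\}^2$ and the maps
\begin{equation}
B(v)(z)=\min_{z'}\{g_1(z_1'-z_1)+g_2(z_2'-z_2)+v(z')\},
\label{e:two}
\end{equation}
with $g_1,g_2$ convex. A function $v$ is \emph{submodular} if $v(01)+v(10)\ge v(00)+v(11)$.

\begin{proposition}[Two coupled units]
\label{t:two}
Let $\clB$ be a decision structure that contains, for each map of the form \eqref{e:two}, a map that agrees with it on all submodular functions. Then \textup{(i)--(iii)} fail, however the maps are defined elsewhere.
\end{proposition}

\head{Proof} The function with $v(00)=v(11)=0$ and $v(01)=v(10)=2$ is interior to the submodular cone. Let $g_1(0)=g_2(0)=0$, and start from a cost of $3$ for switching either unit in either direction. We change at most one of these four costs at a time, which preserves convexity. In each case below the minimizers in \eqref{e:two} at $v$ are unique, so the resulting map belongs to $\clM$.
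\begin{itemize}
\item[$\circ$] With no change, the minimizing map is the identity.
\item[$\circ$] If turning unit 2 off costs $1$, it is $[01\to00]$.
\item[$\circ$] If turning unit 1 on costs $1$, it is $[01\to11]$.
\item[$\circ$] If turning unit 2 on costs $-3$, it is the map $s(z_1,z_2)=(z_1,1)$.
\end{itemize}
These four maps are the linear parts of a decision structure, namely the four linear maps themselves. Lemma~\ref{t:test} applies to it with $i=01$, $j=00$ and $j'=11$. So (iii) fails for these four matrices, and hence for $\clM$.
\qed

A linear change of coordinates does not affect (iii). With a common basis, the obstruction therefore persists if values are replaced by any invertible linear transformation of them.

\section{Conclusions}
\label{s:conc}

Within the exogenous setting considered here, optimal stopping is one member of a large class of problems for which Q-learning converges with every basis. The class contains scalar convex control, and it is characterized by a quadratic condition on the decisions alone. Several questions remain.
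\begin{itemize}
\item The counterexamples use long episodes with many idle steps. When (iii) fails, it would be useful to know the largest horizon for which convergence still holds with every basis.
\item Theorem~\ref{t:convex} measures approximation error in $L_2$. In change detection with a large false alarm penalty, rare events carry much of the cost, and a bound in terms of relative error would be more informative.
\item The results do not cover decisions that alter the observations, as in controlled sensing. We have also not compared the sorted recursion numerically with existing methods.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{AV} Y.~Aharonov and M.~Vardi. Meaning of an individual ``Feynman path''. \emph{Phys. Rev. D}, 21, 1980.

\bibitem{AS} T.~Ando and M.-H. Shih. Simultaneous contractibility. \emph{SIAM J. Matrix Anal. Appl.}, 19, 1998.

\bibitem{BY} D.~P. Bertsekas and H.~Yu. Projected equation methods for approximate solution of large linear systems. \emph{J. Comput. Appl. Math.}, 227, 2009.

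\bibitem{BNT} V.~D. Blondel, Y.~Nesterov, and J.~Theys. On the accuracy of the ellipsoid norm approximation of the joint spectral radius. \emph{Linear Algebra Appl.}, 394, 2005.

\bibitem{CM} A.~Cooper and S.~Meyn. Reinforcement learning for optimal stopping in POMDPs with application to quickest change detection. arXiv:2512.22347, 2025.

\bibitem{DLR} C.~Derman, G.~J. Lieberman, and S.~M. Ross. A sequential stochastic assignment problem. \emph{Management Science}, 18, 1972.

\bibitem{Gordon} G.~J. Gordon. Stable function approximation in dynamic programming. In \emph{Proc. ICML}, 1995.

\bibitem{Kara} A.~D. Kara. Reinforcement learning with function approximation for non-Markov processes. arXiv:2601.00151, 2026.

\bibitem{LL} D.~Lee and H.-D. Lim. A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021, 2026.

\bibitem{MM} P.~Mehta and S.~Meyn. Optimistic training and convergence of Q-learning, extended version. arXiv:2602.06146, 2026.

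\bibitem{MH} N.~Meinshausen and B.~M. Hambly. Monte Carlo methods for the valuation of multiple-exercise options. \emph{Math. Finance}, 14, 2004.

\bibitem{MMR} F.~S. Melo, S.~P. Meyn, and M.~I. Ribeiro. An analysis of reinforcement learning with function approximation. In \emph{Proc. ICML}, 2008.

\bibitem{Meyn} S.~Meyn. The projected Bellman equation in reinforcement learning. \emph{IEEE Trans. Automat. Control}, 69, 2024.

\bibitem{NP} J.~Nascimento and W.~B. Powell. An optimal approximate dynamic programming algorithm for concave, scalar storage problems with vector-valued controls. \emph{IEEE Trans. Automat. Control}, 58, 2013.

\bibitem{Pin} J.-\'E. Pin. $BG=PG$: a success story. In \emph{Semigroups, Formal Languages and Groups}. Kluwer, 1995.

\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}. Academic Press, 1971.

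\bibitem{SW} R.~E. Schapire and M.~K. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. \emph{Machine Learning}, 22, 1996.

\bibitem{SS} O.~M. Shalit and E.~Shamovich. A spectral radius for matrices over an operator space. \emph{Adv. Math.}, 2025.

\bibitem{Steinberg} B.~Steinberg. \emph{Representation Theory of Finite Monoids}. Springer, 2016.

\bibitem{TVR} J.~N. Tsitsiklis and B.~Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. \emph{IEEE Trans. Automat. Control}, 44, 1999.

\bibitem{VR} B.~Van Roy. On regression-based stopping times. \emph{Discrete Event Dyn. Syst.}, 20, 2010.

\bibitem{Wang} S.~Wang. Q-learning with stable infinite-dimensional linear function approximation. arXiv:2608.22636, 2026.

\bibitem{Zink} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{Proc. ICML}, 2003.

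\end{thebibliography}

\appendix
\section{Appendices}

\subsection{Convergence of the recursion}
\label{s:SA}

We complete the proof of Lemma~\ref{t:mono}. By (A2), $\bar f$ is Lipschitz and $\E|f(\theta)|^2\le K(1+|\theta|^2)$ for some constant $K$. By \eqref{e:mono} and (A3),
\[
(\theta-\theta')^\tp\bigl(\bar f(\theta)-\bar f(\theta')\bigr)\le-\mu|\theta-\theta'|^2,\qquad\mu=(1-\ell\varrho)\lambda_{\min}(R)>0 .
\]
Consequently $\theta\mapsto\theta+\alpha\bar f(\theta)$ is a contraction for small $\alpha>0$, and $\bar f$ has a unique root $\theta^*$. Along the mean flow, $\frac d{dt}|\vartheta_t-\theta^*|^2\le-2\mu|\vartheta_t-\theta^*|^2$, which gives EAS.

Let $W_n=|\theta_n-\theta^*|^2$. Independence of the episodes gives, for some constant $K'$,
\[
\E[W_{n+1}\mid\theta_0,\dots,\theta_n]\le(1+K'\alpha_{n+1}^2)W_n+K'\alpha_{n+1}^2-2\mu\alpha_{n+1}W_n .
\]
The theorem of Robbins and Siegmund \cite{RS} concerns non-negative adapted sequences for which $\E[W_{n+1}\mid\mathcal F_n]\le(1+a_n)W_n+b_n-C_n$, with $\sum(a_n+b_n)<\infty$. It states that, almost surely, $W_n$ converges and $\sum C_n<\infty$. Here $\sum\alpha_{n+1}W_n<\infty$ and $\sum\alpha_n=\infty$, so the limit is zero.
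\qed

\subsection{The optimal value functions}
\label{s:DP}

We construct $Q^*$ under the assumptions of Theorem~\ref{t:convex}. For a deadline $n$, set $V^n_k=0$ for $k\ge n\wedge T$. For smaller $k$ define
\[
C^n_k(z)=\E[h_k(z)+V^n_{k+1}(z)\mid\clY_k].
\]
In the storage model let $V^n_k(z)=\min_u\{\E[g_k(u)\mid\clY_k]+C^n_k(z+u)\}$, and in the ordered model let $V^n_k=H_kC^n_k$. These are the dynamic programming equations of the truncated problem. All of these functions are convex, by backward induction and either Lemma~\ref{t:nonexp} or (O).

Let $K$ bound the absolute cost per step. Backward induction gives, for $n'\ge n\ge k$,
\[
|V^n_k(z)|\le K\,\E[(T-k)_+\mid\clY_k],\qquad
|V^{n'}_k(z)-V^n_k(z)|\le K\,\E[(T-n)_+\mid\clY_k].
\]
So $V^n_k$ and $C^n_k$ converge, almost surely and in $L_1$, to convex limits $V^*_k$ and $C^*_k$. The limits satisfy the same equations without the deadline, and are the optimal value functions of the untruncated problem.

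Put $Q^*_k=(\nabla C^*_k;\nabla\E[\check g_k\mid\clY_k])$ in the storage model, and $Q^*_k=\nabla C^*_k$ in the ordered model. Taking slopes in the dynamic programming equations gives \eqref{e:bellman}. Finally, the first bound above and Jensen's inequality show that $\|Q^*\|^2$ is at most a constant multiple of $\E[\sum_{k<T}(T-k)^2]\le\E[T^3]$.
\qed

\subsection{Equivalence of \textup{(iii)} and \textup{(iv)}}
\label{s:monoid}

Suppose that $\clS$ is finite. Then every element has an idempotent power. Fix a maximal chain of $\clS$-invariant subspaces of $\R^m$. Its successive quotients are called \emph{factors}, and $\clS$ acts irreducibly on each. Two idempotents have the same range exactly when $EF=F$ and $FE=E$. They have the same kernel exactly when $EF=E$ and $FE=F$. These identities pass to the factors.

\head{Proof that \textup{(iii)} implies \textup{(iv)}} Property (iii) passes to invariant subspaces and to quotients, with the induced Euclidean norms. On a given factor, normalize the matrices $P$ to have trace one and let $\lambda\downarrow1$. A subsequential limit $P\ne0$ is positive semidefinite and satisfies $G^\tp PG\preceq P$ for all $G\in\clS$. Its kernel is invariant, so $P\succ0$.

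An idempotent that is nonexpansive for a Euclidean norm is an orthogonal projection, and an orthogonal projection is determined by its range or by its kernel. Thus idempotents $E,F$ as in (iv) agree on every factor. The trace of a matrix in $\clS$ is the sum of its traces on the factors, so $\tr(EG)=\tr(FG)$.
\qed

\head{Proof that \textup{(iv)} implies \textup{(iii)}} Fix a factor $V$, and let $\bar\clS$ be the image of $\clS$ acting on $V$.

\head{1. Idempotents $E,F$ as in \textup{(iv)} agree on $V$.} For each $A$ in the linear span of $\clS$, condition (iv) shows that all positive powers of $(E-F)A$ have trace zero. Hence $(E-F)A$ is nilpotent. Suppose that $(E-F)v=v'\ne0$ in $V$. By irreducibility there is such an $A$ with $Av'=v$. Then $(E-F)Av'=v'$, which contradicts nilpotency.

\head{2. Idempotents $\bar E,\bar F\in\bar\clS$ with the same range or the same kernel are equal.} Suppose that the ranges agree. The preimage in $\clS$ of $\{\bar E,\bar F\}$ is closed under products. Choose $G$ of least rank in it, and choose preimages $E',F'$ of $\bar E,\bar F$. Let $E$ and $F$ be the idempotent powers of $GE'$ and $GF'$. Their images are $\bar E$ and $\bar F$. Their ranges are contained in the range of $G$, and equal to it by minimality. Step~1 gives $\bar E=\bar F$. For equal kernels, use $E'G$ and $F'G$.

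\head{3. A decomposition of $V$.} Let $\mathcal J$ be the set of elements of $\bar\clS$ of least nonzero rank. The product of an element of $\mathcal J$ with an element of $\bar\clS$, in either order, is zero or lies in $\mathcal J$. Let $\{V_i\}$ be the distinct ranges and $\{N_j\}$ the distinct kernels of elements of $\mathcal J$. By irreducibility, the $V_i$ span $V$ and the $N_j$ have trivial intersection.

Multiplying two elements of $\mathcal J$ shows that each $V_i$ is either contained in $N_j$ or complementary to it. So every $V_i$ has a complementary $N_j$, and every $N_j$ has a complementary $V_i$.

Suppose that $V_i$ and $N_j$ are complementary. Take $G'\in\mathcal J$ with range $V_i$ and $G\in\mathcal J$ with kernel $N_j$. Irreducibility provides $H\in\bar\clS$ with $G'HG\ne0$. This product has range $V_i$ and kernel $N_j$, and its idempotent power is the projection onto $V_i$ along $N_j$.

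By Step~2, complementarity is therefore a bijection between the ranges and the kernels. Label them so that $V_i$ is complementary to $N_i$, and $V_i\subset N_j$ for $j\ne i$. The corresponding projections $\Pi_i\in\mathcal J$ satisfy $\Pi_j\Pi_i=0$ for $j\ne i$. Hence $V=\bigoplus_iV_i$.

\head{4. An invariant norm.} Let $H\in\bar\clS$. Since $H\Pi_i$ is zero or lies in $\mathcal J$, the map $H$ either annihilates $V_i$ or maps it isomorphically onto some $V_j$. It cannot map two different summands onto the same $V_j$. Indeed, $\Pi_jH$ would then lie in $\mathcal J$, and the kernel of an element of $\mathcal J$ contains all summands but one.

Let $\mathcal G_i$ be the finite set of nonzero restrictions to $V_i$ of elements of $\bar\clS$. Suppose that $\chi\in\mathcal G_i$ maps $V_i$ onto $V_j$. By irreducibility some $\chi'\in\mathcal G_j$ maps $V_j$ onto $V_i$. The automorphism $\chi'\chi$ has finite order, so $\chi^{-1}\in\mathcal G_j$. Composition with $\chi$ is therefore a bijection from $\mathcal G_j$ to $\mathcal G_i$.

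Starting from any Euclidean norm on $V$, define
\[
|v|_*^2=\sum_{\chi\in\mathcal G_i}|\chi v|^2,\qquad v\in V_i,
\]
and declare the summands to be orthogonal. Each $\chi\in\mathcal G_i$ is an isometry for this norm, so every element of $\bar\clS$ is nonexpansive.

\head{5. Conclusion.} In a basis adapted to the chain, the matrices of $\clM$ are block triangular, and their diagonal blocks are nonexpansive for the norms of Step~4. Rescaling the blocks makes the finitely many off-diagonal blocks as small as desired. This proves (iii).
\qed

\end{document}
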